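\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.2cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\I}{\mathcal I}
\newcommand{\sg}[1]{^{\langle #1\rangle}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Note on Optimal Liquidation with Power-Law Price Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We maximize the expected proceeds of a liquidation when transaction costs are
proportional to the $p$-th power of the trading rate, $1<p<\infty$. The price is any
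progressively measurable process in $L^{q}(dt\otimes\PP)$, $q=p/(p-1)$, with an
integrable initial value. Dolinsky and Greenstein solved the case $p=2$. We extend
their theorem to every $p$ by giving an explicit strategy and explicit upper and lower
bounds for the value. Both bounds are sharp, and they coincide when $p=2$. For
$p\le 2$ the strategy earns at least an explicit share of the best possible gain over
trading at a constant rate, about $42\%$ for the square-root law. An iteration started
from this strategy converges to the optimizer, at a rate which depends only on $p$.
For bounded prices and zero initial position, we then determine the even, superlinear
convex costs for which bounds of this type hold. Finally, we apply the general result
to fractional Brownian motion.

\medskip\noindent
\textbf{Keywords:} Nonlinear Price Impact, Optimal Liquidation, Sharp Martingale
Inequalities, Fractional Brownian Motion
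\end{abstract}

\maketitle

\section{The Model and the General Result}

Fix a horizon $T<\infty$ and a filtered probability space
$(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},\PP)$ with a right continuous and
complete filtration; $\mathcal F_0$ may be nontrivial. The market consists of cash,
which earns no interest, and a risky asset with a progressively measurable price
$S=(S_t)_{0\le t\le T}$. Neither path regularity nor the semimartingale property is
required.

The linear impact model of \cite{AC} owes much of its popularity to its tractability.
Empirical estimates of price impact, however, point to a power law with an exponent
between $0.4$ and $0.7$ (see \cite{BIMS} and the references therein). As in \cite{A},
we therefore let the temporary impact be a power of the trading rate. Fix $\Lambda>0$
and $p\in(1,\infty)$, put $q:=p/(p-1)$, and write
$x\sg{s}:=|x|^s\operatorname{sgn}x$. An investor who buys at the rate $\phi_t$ pays
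$S_t+\frac{\Lambda}{p}\phi_t\sg{p-1}$ per share. Thus $p=2$ is linear impact and
$p=3/2$ is the square-root law.

Given an initial position $\Phi_0\in\RR$, let $\cA_{\Phi_0}$ be the set of
progressively measurable $\phi$ with $\int_0^T|\phi_t|^pdt<\infty$ and
$\Phi_0+\int_0^T\phi_t\,dt=0$ almost surely. The profit from such a strategy is
\[
V^{\Phi_0,\phi}_T:=-\Phi_0S_0-\int_0^T\phi_tS_t\,dt
-\frac{\Lambda}{p}\int_0^T|\phi_t|^p\,dt,
\]
and the problem is to
\begin{equation}\label{prob}
\text{maximize }\ \E\big[V^{\Phi_0,\phi}_T\big]\ \text{ over }\ \phi\in\cA_{\Phi_0}.
\end{equation}

We need some notation. Write $\I[f]:=\E\int_0^Tf_t\,dt$ and $\ip fg:=\I[fg]$. For
$r\in(1,\infty)$ let $r':=r/(r-1)$, and let $\cL^r$ be the space of progressively
measurable processes with $\|f\|_r:=\I[|f|^r]^{1/r}<\infty$. Processes which agree
$dt\otimes\PP$-a.e.\ are identified. Let $\cM^r\subset\cL^r$ consist of the
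martingales on $[0,T)$, and let $\cK^r\subset\cL^r$ consist of the \emph{round trips},
that is, the $\psi$ with $\int_0^T\psi_t\,dt=0$ a.s. Martingales are taken right
continuous with left limits (RCLL). For $f\in\cL^r$ and $t<T$ set
\begin{equation}\label{PQ}
M^f_t:=\E\Big[\int_0^Tf_u\,du\,\Big|\,\mathcal F_t\Big],\qquad
(Pf)_t:=\frac{M^f_0}{T}+\int_{(0,t]}\frac{dM^f_u}{T-u},\qquad Qf:=f-Pf.
\end{equation}
The martingale $PS$ is the one introduced by Dolinsky and Greenstein \cite{DG}.

Put $a:=\Phi_0/T$ and $z:=\Lambda a\sg{p-1}$. We measure a strategy by its gain over
liquidation at the constant rate $\phi\equiv-a$:
\[
\Pi(\phi):=\E\big[V^{\Phi_0,\phi}_T\big]
-\Big(\Phi_0\,\E\Big[\frac{M^S_0}{T}-S_0\Big]
-\frac{\Lambda|\Phi_0|^p}{pT^{p-1}}\Big),
\qquad \Pi^*:=\sup_{\phi\in\cA_{\Phi_0}}\Pi(\phi).
\]
Define the nonnegative functions
\[
B_r(u,h):=|u+h|^r-|u|^r-r\,u\sg{r-1}h,\qquad
\Psi(y):=\frac{\Lambda^{1-q}}{q}B_q(z,y),
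\]
and the constants
\begin{equation}\label{cr}
c_r:=\max_{0\le\theta\le1}h_r(\theta)h_{r'}(\theta),\qquad\text{where}\quad
h_r(\theta):=r\Big(\big|\theta-\tfrac1r\big|^r+(1-\theta)\theta^{r-1}\Big)^{1/r}.
\end{equation}
Note that $c_r=c_{r'}\ge1$ and $c_2=1$.

\begin{thm}\label{main}
Assume that
\begin{equation}\label{int}
\E|S_0|<\infty\qquad\text{and}\qquad \E\Big[\int_0^T|S_t|^q\,dt\Big]<\infty .
\end{equation}
Let $R:=QS$. Put $(\alpha,\beta):=(c_p^{-q},1)$ if $p\le2$, and
$(\alpha,\beta):=(1,c_p^{-p})$ if $p\ge2$.
\begin{enumerate}
\item[(i)] We have $R\in\cL^q$. The strategy
\begin{equation}\label{strat}
\tilde\phi:=-\frac{\Phi_0}{T}
-\alpha\,Q\Big[\Big(\frac{z+\beta R}{\Lambda}\Big)\sg{q-1}\Big]
\end{equation}
belongs to $\cA_{\Phi_0}\cap\cL^p$, and
\begin{equation}\label{bounds}
\frac{\alpha}{\beta}\,\E\Big[\int_0^T\Psi(\beta R_t)\,dt\Big]
\ \le\ \Pi(\tilde\phi)\ \le\ \Pi^*\ \le\ \E\Big[\int_0^T\Psi(R_t)\,dt\Big].
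\end{equation}
\item[(ii)] Both bounds on $\Pi^*$ are sharp, for all $p,\Lambda,T$ and $\Phi_0$.
There is a bounded deterministic $S$ with $R\ne0$ for which $\Pi^*$ equals the upper
bound. For every $\varepsilon>0$ there are a filtered probability space and a bounded
RCLL price $S$ with $R\neq0$ for which $\Pi^*$ is at most $1+\varepsilon$ times the
lower bound.
\end{enumerate}
\end{thm}

For $p\neq2$ we do not obtain the optimizer in closed form, but repeated use of the
operator $Q$ produces it as a limit. For $\phi\in\cL^p$ let
$\rho(\phi):=Q(S+\Lambda\phi\sg{p-1})$.

\begin{thm}\label{iter}
Assume \eqref{int}. Problem \eqref{prob} has a unique solution $\hat\phi$, and it is
the only $\phi\in\cA_{\Phi_0}\cap\cL^p$ with $\rho(\phi)=0$. Define
\[
\phi^0:=\tilde\phi,\qquad
\phi^{n+1}:=\phi^n-\gamma_n\,Q\big[\rho(\phi^n)\sg{q-1}\big],
\]
where the number $\gamma_n\ge0$ maximizes $\Pi(\phi^{n+1})$. Then
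$\phi^n\in\cA_{\Phi_0}$ and $\phi^n\to\hat\phi$ in $\cL^p$. If $p\ne2$, there is a
constant $K_p$, depending only on $p$, such that for all $n\ge1$
\begin{equation}\label{rate}
\Pi^*-\Pi(\phi^n)\le
K_p\Big(\frac{\Lambda|\Phi_0|^p}{T^{p-1}}+\Lambda^{1-q}\|R\|_q^q\Big)n^{-\nu},
\qquad \nu:=\frac{q\wedge2}{|q-2|}.
\end{equation}
\end{thm}

The closest earlier result is Theorem 1.1 of \cite{DG}, which is the case $p=2$.
Indeed, then $\alpha=\beta=1$, $\Psi(y)=y^2/(2\Lambda)$ and
$\tilde\phi=-\Phi_0/T-R/\Lambda$, and \eqref{bounds} is a chain of equalities. Richer
linear-quadratic problems are solved in \cite{BV,BMO,AN}. For superlinear costs,
Guasoni and R\'asonyi \cite{GR} proved existence of optimal strategies and gave a
martingale condition for optimality. The first assertion of Theorem \ref{iter} is a
risk-neutral version of that condition and is not new in substance. The work
\cite{BIMS} compares linear strategies with a numerical optimizer under power-law
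impact. For nonlinear \emph{transient} impact, \cite{HMMW} has explicit solutions when
the decay is exponential. For general decay, \cite{ABDNT} has an iterative scheme which
converges when an additional quadratic cost is large enough. To our knowledge,
\eqref{bounds} is the first sharp explicit estimate for \eqref{prob} with $p\ne2$ and
a general price process, and \eqref{strat} is the first explicit strategy with a
guarantee of this kind.

The proof uses Burkholder's method of biconcave functions \cite{B}, and the example in
Step VI is modeled on his extremal martingales. The majorization problem of Step III is
the one solved by Choi \cite{C} for martingale transforms with multipliers in $[0,1]$,
and $c_p$ is his constant in another parametrization. We do not rely on this
identification. We construct the majorant from scratch, because we need to know where
it touches the obstacle: this is what allows $\Phi_0\neq0$ with no loss in the
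constant. The iteration in Theorem \ref{iter} is a steepest descent, and its analysis
follows the usual pattern once $Q$ is known to be bounded.

Let us comment on \eqref{bounds}. If $p\le2$, or if $\Phi_0=0$, the lower bound is
exactly $c_p^{-q}$ times the upper bound, and so
\[
\Pi(\tilde\phi)\ge c_p^{-q}\,\Pi^* .
\]
For the square-root law, evaluating the one-variable maximum \eqref{cr} gives
$c_{3/2}\approx1.329$ and $c_{3/2}^{-3}\approx0.426$, and the error in \eqref{rate} is
$O(n^{-2})$. The sharpness in (ii) concerns the bounds on the value; we do not claim
that $c_p^{-q}$ is the exact worst case of $\Pi(\tilde\phi)/\Pi^*$.

In the remaining case $p>2$, $\Phi_0\ne0$, the ratio of the two bounds is still
controlled by a constant depending only on $p$. This follows from
\begin{equation}\label{comp}
K_r^{-1}h^2(|u|+|h|)^{r-2}\le B_r(u,h)\le K_r\,h^2(|u|+|h|)^{r-2},\qquad h\neq0 .
\end{equation}
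To see \eqref{comp}, note that the quotient of the two expressions is homogeneous of
degree zero, is positive and continuous for $h\ne0$, and tends to $r(r-1)/2$ as
$h/u\to0$.

\begin{proof}[Proof of Theorem \ref{main}]
There are six steps. The first four establish an inequality for $Q$, the fifth proves
(i), and the sixth proves (ii).

\medskip\noindent\textbf{Step I:}
We collect the elementary properties of $P$ and $Q$. Let $r\in(1,\infty)$ and
$f\in\cL^r$. Integration by parts gives, for $t<T$,
\begin{equation}\label{parts}
(Pf)_t=\frac{M^f_t}{T-t}-\int_0^t\frac{M^f_u}{(T-u)^2}\,du,\qquad
(T-t)(Pf)_t+\int_0^t(Pf)_u\,du=M^f_t .
\end{equation}
By the first identity and Doob's inequality,
\begin{equation}\label{doob}
\E\Big[\sup_{u\le t}|(Pf)_u|^r\Big]\le K(r,t,T)\,\|f\|_r^r .
\end{equation}
In particular $Pf$ is a martingale on $[0,T)$.

If $\psi\in\cK^r$ then $M^\psi=0$. If $Y\in\cM^r$ then
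$M^Y_t=\int_0^tY_u\,du+(T-t)Y_t$, so $dM^Y_t=(T-t)\,dY_t$. Hence
\begin{equation}\label{fix}
Q\psi=\psi\quad(\psi\in\cK^r),\qquad QY=0\quad(Y\in\cM^r).
\end{equation}
For $Y\in\cM^r$ the function $t\mapsto\E|Y_t|^r$ is nondecreasing, and therefore
\begin{equation}\label{tail}
(T-t)\,\E|Y_t|^r\le\E\int_t^T|Y_u|^r\,du\longrightarrow0\qquad(t\uparrow T).
\end{equation}
If also $\psi\in\cK^{r'}$, then
$\E\int_0^t\psi_uY_u\,du=\E[Y_t\int_0^t\psi_u\,du]=-\E[Y_t\int_t^T\psi_u\,du]$. The
last term is at most $((T-t)\E|Y_t|^r)^{1/r}\|\psi\|_{r'}$ in absolute value. Thus
\begin{equation}\label{orth}
\ip{\psi}{Y}=0,\qquad \psi\in\cK^{r'},\ Y\in\cM^r .
\end{equation}
Finally,
\begin{equation}\label{range}
\text{if $f\in\cL^r$ and $Qf\in\cL^r$, then $Pf\in\cM^r$ and $Qf\in\cK^r$.}
\end{equation}
The first conclusion is clear. For the second, let $t\uparrow T$ in the second identity
of \eqref{parts}. By \eqref{tail}, $(T-t)(Pf)_t\to0$ in $L^r(\PP)$. Moreover
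$M^f_t\to\int_0^Tf_u\,du$, because this integral is $\mathcal F_{T-}$-measurable.

\medskip\noindent\textbf{Step II:}
We give a variational formula for $\Gamma:=h_rh_{r'}$, where $r\in(1,\infty)$. For
$\theta\in(0,1)$ put
\begin{equation}\label{par}
\lambda:=r\theta,\qquad \mu:=r-\lambda,\qquad k:=1-\frac1\lambda,\qquad
\ell:=1-\frac1\mu .
\end{equation}
We claim that
\begin{equation}\label{var}
\Gamma(\theta)^r=\max_{b\in\RR}\
\frac{\lambda|k|^r+\mu}{\lambda|b-k|^r+\mu|1-b\ell|^r},
\end{equation}
and that the maximum is attained only at
\[
b(\theta):=\frac{k+\zeta}{1+\zeta\ell},\qquad\text{where }\
\zeta:=\Big(\frac{\mu\ell}{\lambda}\Big)\sg{r'-1}.
\]
Let $v:=b-k$ and $w:=1-b\ell$. Then $\ell v+w=1-k\ell=(r-1)/(\lambda\mu)$, and
H\"older's inequality gives
\[
\frac{r-1}{\lambda\mu}\le\big(\lambda|v|^r+\mu|w|^r\big)^{1/r}
\big(\lambda^{1-r'}|\ell|^{r'}+\mu^{1-r'}\big)^{1/r'} .
\]
Equality holds if and only if $w>0$ and $v=\zeta w$. Since $\zeta\ell\ge0$, this means
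$b=b(\theta)$. Now \eqref{var} follows from the identities
\[
(\lambda|k|^r+\mu)^{1/r}=\lambda^{-1/r'}h_r(\theta),\qquad
\big(\lambda^{1-r'}|\ell|^{r'}+\mu^{1-r'}\big)^{1/r'}
=\frac{r-1}{\mu}\,\lambda^{-1/r}h_{r'}(\theta),
\]
which come from $\lambda-1=r(\theta-1/r)$ and $\mu-1=r(1/r'-\theta)$.

The quotient in \eqref{var} equals $1$ at $b=0$. Hence $\Gamma(\theta)\ge1$, with
equality if and only if $b(\theta)=0$. Also $\Gamma(0)=\Gamma(1)=1$.

\medskip\noindent\textbf{Step III:}
Let $r\ge2$. We find a number $C\in[1,c_r^r]$ and a $C^1$ function $U:\RR^2\to\RR$,
positively homogeneous of degree $r$, such that for
\[
F(x,y):=|x|^r-C|x-y|^r
\]
the following hold:
\begin{enumerate}
\item[(U1)] $U$ is concave in each variable separately;
\item[(U2)] $U\ge F$;
\item[(U3)] $U=F$ and $\nabla U=\nabla F$ on the line $y=0$.
\end{enumerate}
For $r=2$ take $C=1$ and $U=F=2xy-y^2$. From now on $r>2$, so $F$ is of class $C^2$.

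\smallskip\noindent\emph{Choice of the parameters.}
At $\theta=1/2$ we have $k=\ell=1-2/r\in(0,1)$. Thus $b(1/2)>0$ and $\Gamma(1/2)>1$.
Differentiation of \eqref{cr} gives
\[
(\log\Gamma)'(1/2)=2\,\frac{k+k^{r-1}}{1+k^r}-2\,\frac{k+k^{r'-1}}{1+k^{r'}}<0,
\]
because $u\mapsto(k+u)/(1+ku)$ is strictly increasing and $k^{r-1}<k^{r'-1}$. Let
$\theta_0$ be the infimum of the $\theta\in(0,1/2)$ such that $b(\cdot)>0$ on
$[\theta,1/2]$. Either $\theta_0=0$ or $b(\theta_0)=0$, and in both cases
$\Gamma(\theta_0)=1$. So the maximum of $\Gamma$ over $[\theta_0,1/2]$ is attained at
an interior point $\theta$. We fix this point and the corresponding parameters
\eqref{par}, and set $b:=b(\theta)$ and $C:=\Gamma(\theta)^r\in(1,c_r^r]$. Since
$\mu>r/2>1$, we have $\ell\in(0,1)$ and $\zeta>0$. Hence $v,w>0$ in Step II, and
\begin{equation}\label{loc}
\theta<\tfrac12,\qquad b>0,\qquad k<b<1/\ell .
\end{equation}

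\smallskip\noindent\emph{The first order conditions.}
Regard $\lambda F(k,b)+\mu F(1,b\ell)$ as a function of $(\lambda,b)$ through
\eqref{par}. By \eqref{var}, it has a local maximum, equal to zero, at the chosen
point. Put $A_1:=F_x(k,b)$ and $A_2:=bF_y(1,b\ell)$. The derivative in $\lambda$
vanishes, so
\[
F(k,b)+\frac{A_1}{\lambda}=F(1,b\ell)+\frac{A_2}{\mu}=:u_0 .
\]
The maximal value is zero, so $ru_0=A_1+A_2$. The derivative in $b$ vanishes as well.
With Euler's identity $bF_y(k,b)=rF(k,b)-kA_1$ this gives
\[
0=\lambda bF_y(k,b)+(\mu-1)A_2
=\lambda(A_1+A_2)-rA_1-(\lambda-1)A_1+(\mu-1)A_2=(r-1)(A_2-A_1).
\]
Therefore $A_1=A_2=r\kappa$ and $u_0=2\kappa$, where $\kappa:=Cb(1-b\ell)^{r-1}>0$.

\smallskip\noindent\emph{Definition of $U$.}
Write $\eta:=y/b$ and
\[
U_1(x,y):=\kappa\,\eta^{r-1}\big(rx-(r-2)\eta\big),\qquad
U_2(x,y):=\kappa\,x^{r-1}\big(r\eta-(r-2)x\big).
\]
For $y>0$ let $U:=U_1$ if $k\eta\le x\le\eta$, let $U:=U_2$ if
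$\eta\le x\le\eta/\ell$, and let $U:=F$ otherwise. Complete the definition by
$U(x,0):=F(x,0)$ and $U(-x,-y):=U(x,y)$.

The first order conditions say that
\[
U_1(x,b)=F(k,b)+A_1(x-k),\qquad U_2(1,y)=F(1,b\ell)+A_2(\eta-\ell).
\]
Thus $U_1(\cdot,b)$ is the tangent line of $F(\cdot,b)$ at $k$, and $U_2(1,\cdot)$ is
the tangent line of $F(1,\cdot)$ at $b\ell$. At $(1,b)$ both $U_1$ and $U_2$ have the
value $2\kappa$ and the $x$-derivative $r\kappa$. By homogeneity and Euler's identity,
values and gradients match along all the rays which separate the pieces. Since $r>1$,
the gradient tends to zero at the origin. So $U$ is $C^1$, and (U3) holds. Since $F$ is
concave in $y$, the tangency and homogeneity also give
\begin{equation}\label{U2F}
U_2\ge F\quad\text{on }\{x>0\}.
\end{equation}

\smallskip\noindent\emph{Proof of} (U1).
As $U$ is $C^1$, it suffices to check concavity piece by piece. The function $U_1$ is
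affine in $x$, the function $U_2$ is affine in $y$, and on their respective cones
\[
\partial_\eta^2U_1=\kappa r(r-1)(r-2)\eta^{r-3}(x-\eta)\le0,\qquad
\partial_x^2U_2=\kappa r(r-1)(r-2)x^{r-3}(\eta-x)\le0 .
\]
It remains to show that these cones and their reflections cover the set
\[
D:=\{F_{xx}>0\}=\big\{|x-y|<C^{-1/(r-2)}|x|\big\}.
\]
This set is invariant under multiplication by nonzero scalars and misses the line
$y=0$. It meets the line $y=b$ in $J\times\{b\}$, where $J$ is an open interval
containing $b$. By \eqref{loc}, it is enough to prove that $k\notin J$ and
$1/\ell\notin J$.

We have $F>0$ on $D$, because $C>1$. On the other hand
$F(k,b)=\kappa(2-1/\theta)<0$. Thus $k\notin J$. Next, \eqref{U2F} is an equality at
$(1/\ell,b)$, so $F_{xx}\le\partial_x^2U_2\le0$ at this point. Thus $1/\ell\notin J$.

\smallskip\noindent\emph{Proof of} (U2).
By \eqref{U2F} and homogeneity, we only need $d(x):=U_1(x,b)-F(x,b)\ge0$ for
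$x\in[k,1]$. The function $e(y):=U_2(1,y)-F(1,y)$ is convex, nonnegative and zero at
$b\ell$. Hence $e(b)\le b(1-\ell)e'(b)$, that is, $be'(b)\ge\mu e(b)$. Now
$d(1)=e(b)\ge0$, and Euler's identity for $U-F$ at $(1,b)$ yields
\[
d'(1)=r\,d(1)-be'(b)\le\lambda\,d(1).
\]
Since $\lambda(1-k)=1$, the tangent line of $d$ at $1$ is nonnegative on $[k,1]$. The
tangent line of $d$ at $k$ is zero.

The function $d$ is convex on each side of $J$ and concave on $J$. At a point of
$[k,1]$ to the left of $J$ it lies above its tangent at $k$. At a point of $[k,1]$ to
the right of $J$ it lies above its tangent at $1$. So $d\ge0$ on
$([k,1]\setminus J)\cup\{1\}$. This set contains the endpoints of $J\cap[k,1]$, if that
interval is nonempty, and concavity gives $d\ge0$ there too.

\medskip\noindent\textbf{Step IV:}
We prove the key inequality: for $r\ge2$, $x_0\in\RR$ and $f\in\cL^r$,
\begin{equation}\label{key}
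\I\big[B_r(x_0,Qf)\big]\le c_r^r\,\I\big[B_r(x_0,f)\big].
\end{equation}
Take $C,F,U$ from Step III. For $t<T$ put
\[
w_t:=x_0+(Qf)_t,\qquad x_t:=x_0-\frac1{T-t}\int_0^t(Qf)_u\,du,\qquad y_t:=-(Pf)_t .
\]
Both $|U|$ and $|F|$ are at most a constant times $|x|^r+|y|^r$. So by \eqref{doob} the
expectations below are finite.

For $s<t<T$ we have $(T-s)x_s=(T-t)x_t+\int_s^tw_u\,du$. We use first the conditional
Jensen inequality in the variable $y$, and then the pathwise Jensen inequality in the
variable $x$ together with (U2):
\[
(T-s)\E U(x_s,y_s)\ge(T-s)\E U(x_s,y_t)
\ge(T-t)\E U(x_t,y_t)+\E\int_s^tF(w_u,y_t)\,du .
\]
Sum this over the intervals of a partition of $[0,t]$ and let the mesh tend to zero.
Right continuity of $y$, \eqref{doob} and dominated convergence give
\begin{equation}\label{super}
T\,\E U(x_0,y_0)\ge(T-t)\E U(x_t,y_t)
+\E\int_0^t\big(|w_u|^r-C|x_0+f_u|^r\big)\,du .
\end{equation}
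By \eqref{parts},
$x_t-y_t=\frac1{T-t}\E[\int_t^T(x_0+f_u)\,du\,|\,\mathcal F_t]$. Since
$U\ge-C|x-y|^r$, Jensen's inequality shows that
\[
(T-t)\E U(x_t,y_t)\ge-C\,\E\int_t^T|x_0+f_u|^r\,du .
\]
By (U1) and (U3), $U(x_0,y)\le(1-C)|x_0|^r+Cr\,x_0\sg{r-1}y$ for all $y$. Also
$T\E y_0=-\I[f]$. Inserting these facts in \eqref{super} and letting $t\uparrow T$, we
get
\[
\I\big[|x_0+Qf|^r\big]-T|x_0|^r\le C\,\I\big[B_r(x_0,f)\big].
\]
Thus $Qf\in\cL^r$, and $\I[Qf]=0$ by \eqref{range}. As $C\le c_r^r$, this proves
\eqref{key}.

We deduce that for \emph{every} $r\in(1,\infty)$, $f\in\cL^r$ and $g\in\cL^{r'}$,
\begin{equation}\label{Qprop}
\|Qf\|_r\le c_r\|f\|_r,\qquad Qf\in\cK^r,\qquad \ip{Qf}{g}=\ip{Qf}{Qg}=\ip{f}{Qg}.
\end{equation}
By \eqref{range} and \eqref{orth}, the last two assertions follow from the norm bounds
for $r$ and $r'$. For $r\ge2$ the norm bound is \eqref{key} with $x_0=0$. In particular
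\eqref{Qprop} holds for $r=2$. Let $r<2$. For $f\in\cL^2$ and
$g\in\cL^{r'}\subset\cL^2$ we get
$|\ip{Qf}{g}|=|\ip{f}{Qg}|\le c_r\|f\|_r\|g\|_{r'}$, and so
$\|Qf\|_r\le c_r\|f\|_r$. For general $f\in\cL^r$, take $f^n\in\cL^2$ with $f^n\to f$
in $\cL^r$. By \eqref{doob}, $Qf^n\to Qf$ in $L^r([0,t]\times\Omega)$ for each $t<T$,
so the bound passes to the limit.

\medskip\noindent\textbf{Step V:}
We prove (i). By \eqref{Qprop}, $R\in\cK^q$ and
$\tilde\phi\in\cA_{\Phi_0}\cap\cL^p$. Young's inequality gives, for some constant $K$,
\[
V^{\Phi_0,\phi}_T\le|\Phi_0S_0|+K\int_0^T|S_t|^q\,dt
-\frac{\Lambda}{2p}\int_0^T|\phi_t|^p\,dt .
\]
So $\Pi(\phi)$ is well defined, and it equals $-\infty$ unless $\phi\in\cL^p$. The
remaining strategies are $\phi=-a-\psi$ with $\psi\in\cK^p$.

The functions $\Lambda|x|^p/p$ and $\Lambda^{1-q}|y|^q/q$ are convex conjugates, and
the first has derivative $z$ at $a$. Hence the conjugate of $\Psi$ is
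$\Psi^*(x)=\frac\Lambda pB_p(a,x)$. From $\I[\psi]=0$ and \eqref{orth} we obtain
\begin{equation}\label{gain}
\Pi(-a-\psi)=\ip{\psi}{S}-\I[\Psi^*(\psi)]=\ip{\psi}{R}-\I[\Psi^*(\psi)],
\qquad\psi\in\cK^p .
\end{equation}
The Fenchel--Young inequality now gives
\begin{equation}\label{upper}
\Pi^*\le\I[\Psi(R)]\qquad\text{and}\qquad\Pi^*\le\I[\Psi(S)].
\end{equation}

For the lower bound we claim that
\begin{equation}\label{cost}
\I[\Psi^*(\alpha Qf)]\le\frac\alpha\beta\,\I[\Psi^*(f)],\qquad f\in\cL^p .
\end{equation}
If $p\ge2$, this is \eqref{key} with $r=p$ and $x_0=a$. If $p\le2$, then \eqref{key}
with $r=q$ and $x_0=z$ reads $\alpha\I[\Psi(Qg)]\le\I[\Psi(g)]$ for $g\in\cL^q$. Take
$g:=(\Psi^*)'(\alpha Qf)\in\cL^q$. By \eqref{Qprop},
\[
\I[\Psi^*(\alpha Qf)]=\alpha\ip{f}{Qg}-\I[\Psi(g)]
\le\alpha\big(\ip{f}{Qg}-\I[\Psi(Qg)]\big)\le\alpha\,\I[\Psi^*(f)],
\]
which is \eqref{cost}.

Now let $f:=\Psi'(\beta R)=((z+\beta R)/\Lambda)\sg{q-1}-a$. Since $Q$ annihilates
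constants, $\tilde\phi=-a-\alpha Qf$. From \eqref{gain}, \eqref{cost} and $QR=R$ we
conclude that
\[
\Pi(\tilde\phi)=\alpha\ip fR-\I[\Psi^*(\alpha Qf)]
\ge\frac\alpha\beta\big(\ip{f}{\beta R}-\I[\Psi^*(f)]\big)
=\frac\alpha\beta\,\I[\Psi(\beta R)].
\]

\medskip\noindent\textbf{Step VI:}
We prove (ii), starting with the upper bound. The function $\Psi'(y)/y$ is positive and
continuous on $\RR\setminus\{0\}$. It is constant if $q=2$, and otherwise it has the
same limit, $0$ or $\infty$, at $+\infty$ and at $-\infty$. So it takes a common value
$\chi$ at two points $y_-<0<y_+$. Let $S$ be a deterministic step function with the
values $y_\pm$ and with integral zero. Then $R=S$, and $\psi:=\Psi'(R)=\chi R$ is a
round trip. By \eqref{gain}, $\Pi(-a-\psi)=\I[\Psi(R)]$.

We turn to the lower bound. For the moment let $\lambda,\mu,n>0$ and $b\in\RR$ be
arbitrary, with $k=1-1/\lambda$ and $\ell=1-1/\mu$. Put $m_t:=(1-t/T)^{-1/\lambda}$.
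Let $\sigma$ be a random time in $(0,T)$ such that $\log m_\sigma$ is exponential with
rate $\mu$, and take the augmented filtration generated by the process
$\mathbf 1_{\sigma\le t}$. Define $t_n$ by $m_{t_n}=e^n$, let $\tau:=\sigma\wedge t_n$,
and set
\begin{equation}\label{XY}
(X_t,Y_t):=
\begin{cases}
m_t\,(k,b), & t<\tau,\\
m_\tau\,(1,b\ell), & t\ge\tau,\ \sigma\le t_n,\\
m_\tau\,(1,b), & t\ge\tau,\ \sigma>t_n .
\end{cases}
\end{equation}
These processes are bounded, adapted and RCLL.

We compute in the clock $s=\log m_t$, in which $T-t=Te^{-\lambda s}$. For $t<t_n$,
\[
\E[Y_T\,|\,\sigma>t]
=be^s\Big((\mu-1)\int_0^{n-s}e^{-(\mu-1)u}\,du+e^{-(\mu-1)(n-s)}\Big)=be^s .
\]
Since $Y$ is constant after $\tau$, it is a martingale. Similarly, with
$s=\log m_\tau$,
\[
\int_0^TX_t\,dt
=T\Big((\lambda-1)\int_0^se^{-(\lambda-1)u}\,du+e^{-(\lambda-1)s}\Big)=T .
\]
So $X-1$ is a round trip. By \eqref{fix}, the process $f:=X-Y$ satisfies $Qf=X-1$.

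Now apply Step II with $r=q$. Choose $\theta\in(0,1)$ with $\Gamma(\theta)=c_q=c_p$,
take $\lambda,\mu$ from \eqref{par}, and let $b=b(\theta)$. Since $\lambda+\mu=q$,
every positively homogeneous function $g$ of degree $q$ satisfies
\[
\I[g(X,Y)]=T\big(n\lambda\,g(k,b)+n\mu\,g(1,b\ell)+g(1,b)\big).
\]
The three terms come from the three lines of \eqref{XY}. Taking $g=|x|^q$ and
$g=|x-y|^q$ and using \eqref{var}, we find that $\|f\|_q\to\infty$ and
$\|X\|_q/\|f\|_q\to c_p$ as $n\to\infty$. Hence $\|Qf\|_q/\|f\|_q\to c_p$.

Fix $n$ with $c_p^q\|f\|_q^q<(1+\varepsilon)\|Qf\|_q^q$, and let $S:=Lf$ with $L>0$. As
$L\to\infty$, we have $L^{-q}\Psi(Ly)\to\Lambda^{1-q}|y|^q/q$ locally uniformly in $y$.
Moreover $\alpha\beta^{q-1}=c_p^{-q}$ for all $p$. By \eqref{upper},
\[
\frac{\Pi^*}{\frac\alpha\beta\I[\Psi(\beta R)]}
\le\frac{\I[\Psi(Lf)]}{\frac\alpha\beta\I[\Psi(\beta LQf)]}
\longrightarrow\frac{c_p^q\|f\|_q^q}{\|Qf\|_q^q}<1+\varepsilon .
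\]
A large $L$ gives the required price process.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iter}]
By Step V above, we may restrict attention to the closed affine subspace $-a+\cK^p$ of
the reflexive space $\cL^p$. There $\Pi$ is continuous and strictly concave, and it
tends to $-\infty$ as $\|\phi\|_p\to\infty$. So it has a unique maximizer $\hat\phi$.
For $\phi\in-a+\cK^p$ and $h\in\cK^p$, \eqref{fix} and \eqref{Qprop} give
\begin{equation}\label{exp}
\Pi(\phi+h)=\Pi(\phi)-\ip{h}{\rho(\phi)}-\frac\Lambda p\,\I[B_p(\phi,h)].
\end{equation}
The Gateaux derivative in the direction $h$ is thus $-\ip{h}{\rho(\phi)}$. For
$h=Q[\rho(\phi)\sg{q-1}]$ it equals $-\|\rho(\phi)\|_q^q$. Hence $\phi$ is optimal if
and only if $\rho(\phi)=0$. The same properties of $\Pi$ show that $\gamma_n$ exists
and that the iterates are uniquely defined elements of $-a+\cK^p$. If $p=2$, then
$\phi^n=\hat\phi$ for all $n$ by Theorem \ref{main}. So let $p\ne2$.

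Denote by $\Sigma$ the expression in parentheses in \eqref{rate}. If $\Sigma=0$, then
$\phi^n=\hat\phi=0$. Otherwise we rescale. The substitutions
\[
(S,\Lambda)\mapsto(S/\Lambda,1),\qquad
(S,\Phi_0,\phi)\mapsto(L^{p-1}S,L\Phi_0,L\phi),\quad L>0,
\]
map iterates to iterates, and each multiplies $\Pi$ and $\Sigma$ by the same factor.
So we may assume that $\Lambda=\Sigma=1$. Below, $K$ denotes positive constants which
depend only on $p$.

If $\Pi(\phi)\ge0$, then \eqref{gain} implies $\|\phi\|_p^p\le p\|\phi\|_p+1$. This
applies to $\hat\phi$ and to all $\phi^n$. Therefore
$\|\hat\phi\|_p,\|\phi^n\|_p\le K$, and $g_n:=\|\rho(\phi^n)\|_q\le K$ by
\eqref{Qprop}. For $\phi$ and $h$ in a ball of $\cL^p$ whose radius depends only on $p$,
\begin{equation}\label{two}
K^{-1}\|h\|_p^{p\vee2}\le\I[B_p(\phi,h)]\le K\|h\|_p^{p\wedge2}.
\end{equation}
Indeed, the inequality with the exponent $p$ holds pointwise by \eqref{comp}. For the
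one with the exponent $2$, put $\omega:=|\phi|+|h|$ and combine \eqref{comp} with
H\"older's inequality, in the form
\[
\I[h^2\omega^{p-2}]\le\|h\|_p^2\|\omega\|_p^{p-2}\quad(p>2),\qquad
\|h\|_p^2\le\I[h^2\omega^{p-2}]\,\|\omega\|_p^{2-p}\quad(p<2).
\]

Let $\varepsilon_n:=\Pi^*-\Pi(\phi^n)$. The sequence is constant once it reaches
$\hat\phi$, so we only consider $n$ with $\varepsilon_{n+1}>0$. Applying \eqref{exp}
and \eqref{two} at $\phi^n$ with $h=\hat\phi-\phi^n$, we get
\[
\varepsilon_n\le\sup_{u\ge0}\big(ug_n-K^{-1}u^{p\vee2}\big)\le Kg_n^{q\wedge2}.
\]
Next take $h=-u\,g_n^{1-q}Q[\rho(\phi^n)\sg{q-1}]$ with $u\in[0,1]$. Then
$\|h\|_p\le c_pu$ and $-\ip{h}{\rho(\phi^n)}=ug_n$. By the choice of $\gamma_n$, and
because $g_n\le K$,
\[
\varepsilon_n-\varepsilon_{n+1}\ge\sup_{0\le u\le1}\big(ug_n-Ku^{p\wedge2}\big)
\ge K^{-1}g_n^{q\vee2}.
\]
Since $(q\vee2)/(q\wedge2)=1+1/\nu$, the two estimates give
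$\varepsilon_n-\varepsilon_{n+1}\ge K^{-1}\varepsilon_n^{1+1/\nu}$. By convexity of
$u\mapsto u^{-1/\nu}$,
\[
\varepsilon_{n+1}^{-1/\nu}\ge\varepsilon_n^{-1/\nu}
+\nu^{-1}\varepsilon_n^{-1-1/\nu}(\varepsilon_n-\varepsilon_{n+1})
\ge\varepsilon_n^{-1/\nu}+K^{-1},
\]
and \eqref{rate} follows by summation. Finally, \eqref{exp} and \eqref{two} at
$\hat\phi$ give $\|\phi^n-\hat\phi\|_p^{p\vee2}\le K\varepsilon_n\to0$.
\end{proof}

The next example shows that the exponent $q$ in \eqref{int} cannot be lowered, even
when $p=2$.

\begin{exm}
Let $1<r<q$ and choose $\gamma$ with $p-1<\gamma<1/(r-1)$. Let $\sigma$ be a random
time with $\PP(\sigma>t)=(1-t/T)^\gamma$. In the filtration generated by
$\mathbf 1_{\sigma\le t}$, put $S_t:=(1-t/T)^{-\gamma}$ for $t<\sigma$ and $S_t:=0$ for
$t\ge\sigma$. Then $S\in\cM^r$, so $R=0$ and the upper bound in \eqref{bounds} is zero.

Take $\Phi_0=0$, sell at the rate $\varepsilon$ until time $\sigma$, and buy the shares
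back at a constant rate on $[\sigma,T]$. The expected profit is at least
\[
\varepsilon T-\frac{\Lambda\varepsilon^p}{p}
\Big(T+T^p\,\E\big[(T-\sigma)^{1-p}\big]\Big).
\]
The expectation is finite because $\gamma>p-1$. So the profit is positive for small
$\varepsilon$, and the upper bound fails.
\end{exm}

\section{The Case of General Convex Costs}

The process $R$ does not depend on the cost function, and yet it determines the value
up to a constant factor for every power cost. In this section we find how far this
extends, for bounded prices and $\Phi_0=0$.

Let $G:\RR\to[0,\infty)$ be even and convex, zero only at the origin, and such that
$G(x)/x\to\infty$ as $x\to\infty$. Let $G^*$ be its convex conjugate. For a bounded
progressively measurable $S$ put
\[
v_G(S):=\sup_\phi\ \I\big[-\phi S-G(\phi)\big],
\]
where $\phi$ ranges over the progressively measurable processes with
$\I[G(\phi)]<\infty$ and $\int_0^T\phi_t\,dt=0$. We call $G$ \emph{doubling} if there
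is a $K$ with $G(2x)\le KG(x)$ for all $x$.

\begin{thm}\label{convex}
The following are equivalent.
\begin{enumerate}
\item[(a)] Both $G$ and $G^*$ are doubling.
\item[(b)] There is a $\delta>0$ such that, on every filtered probability space and for
every bounded progressively measurable $S$, the process $R=QS$ satisfies
\[
\delta\,\I[G^*(R)]\le v_G(S)\le\I[G^*(R)].
\]
\end{enumerate}
\end{thm}

Condition (a) holds for finite sums of power costs. It fails when a bid--ask spread
$\varepsilon|x|$ is added, since $G^*$ then vanishes near the origin. The proof that
(a) implies (b) combines \eqref{Qprop} with the classical interpolation argument of
Marcinkiewicz.

\begin{proof}
\textbf{Step I:}
Assume (a), with a common constant $K\ge2$, and put $K':=K/(K-1)$. Derivatives are
right derivatives. For $x>0$ and $y=G'(x)$, convexity gives
\[
xy\le G(2x)\le KG(x),\qquad xy\le G^*(2y)\le KG^*(y)=K\big(xy-G(x)\big).
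\]
Thus $K'\le xG'(x)/G(x)\le K$. So on $(0,\infty)$ the function $G(x)/x^{K'}$ is
nondecreasing and $G(x)/x^K$ is nonincreasing. In particular every admissible $\phi$
lies in $\cK^{K'}$. Then $\ip\phi S=\ip\phi R$, and the Fenchel--Young inequality gives
the upper bound.

Let $f:=(G^*)'(R)$. The process $R$ lies in every $\cL^r$ by \eqref{Qprop}. So does
$f$, because a doubling convex function and its derivative have polynomial growth. Fix
$r_1\in(1,K')$ and $r_2>K$. Splitting $f$ at the level $u>0$ and using \eqref{Qprop}
and Chebyshev's inequality, we get
\[
\I\big[\mathbf 1_{|Qf|>u}\big]\le
\Big(\frac{2c_{r_1}}{u}\Big)^{r_1}\I\big[|f|^{r_1}\mathbf 1_{|f|>u}\big]
+\Big(\frac{2c_{r_2}}{u}\Big)^{r_2}\I\big[|f|^{r_2}\mathbf 1_{|f|\le u}\big].
\]
Integrate against $G'(u)\,du\le KG(u)\,du/u$, and use
\[
\int_0^x\frac{G(u)}{u^{r_1+1}}\,du\le\frac{G(x)\,x^{-r_1}}{K'-r_1},\qquad
\int_x^\infty\frac{G(u)}{u^{r_2+1}}\,du\le\frac{G(x)\,x^{-r_2}}{r_2-K}.
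\]
The result is $\I[G(Qf)]\le L\,\I[G(f)]$, with a constant $L\ge1$ which depends only on
$K,r_1,r_2$. Define $\delta\in(0,1]$ by $L\delta^{K'-1}=1$. Then
$\I[G(\delta Qf)]\le\delta^{K'}L\,\I[G(f)]=\delta\,\I[G(f)]$. The round trip
$\phi=-\delta Qf$ therefore earns at least
$\delta(\ip fR-\I[G(f)])=\delta\,\I[G^*(R)]$.

\medskip\noindent\textbf{Step II:}
Assume (b). Since $v_G(S)\le\I[G^*(S)]$ always holds,
\begin{equation}\label{mod}
\delta\,\I[G^*(Qg)]\le\I[G^*(g)]\qquad\text{for all bounded progressively measurable }g .
\end{equation}
Let $g=y$ on $[0,T/4)$ and $g=-y$ on $[T/4,T]$. Then $Qg=3y/2$ on $[0,T/4)$, so
$\delta G^*(3y/2)\le4G^*(y)$. Applying this twice shows that $G^*$ is doubling.

Next use the construction \eqref{XY} with $\lambda=\mu=4/\delta$, $b=1$ and $n=\log2$.
The process $f=X-Y$ satisfies $|f|\le2/\lambda=\delta/2$. On the other hand, $Qf=1$ on
the set $A:=[t_n,T]\times\{\sigma>t_n\}$, whose measure $|A|:=\I[\mathbf 1_A]$ is
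positive. For $x,y\in\RR$, \eqref{Qprop}, the Fenchel--Young inequality and \eqref{mod}
give
\[
xy\,|A|=\delta\,\ip{xf/\delta}{Q(y\mathbf 1_A)}\le\delta\,T\,G(x/2)+G^*(y)\,|A| .
\]
Maximizing $xy-G^*(y)$ over $y$ yields $|A|\,G(x)\le\delta\,T\,G(x/2)$. So $G$ is
doubling.
\end{proof}

\section{The Case of Fractional Brownian Motion}

We return to the cost $\Lambda|\phi|^p/p$ and let the price be a fractional Brownian
motion $B^H$ with Hurst parameter $H\in(0,1)$. For this model, Guasoni, Nika and
R\'asonyi \cite{GNR} found the order of growth of the optimal expected wealth as
$T\to\infty$. For $p=2$, the value at a fixed horizon was computed in \cite{DG} under
standard, delayed and insider information. We adapt that computation of $R$, and
Theorem \ref{main} then covers the three cases for every $p$.

By \cite{NVV}, $B^H_t=\int_0^tZ_H(t,s)\,dW_s$ for a Brownian motion $W$ which generates
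the same augmented filtration $(\mathcal F^W_t)$ as $B^H$. The kernel $Z_H$ is explicit,
deterministic and homogeneous of degree $H-\frac12$. We set $Z_H(t,s):=0$ for $s\ge t$.
Let the investor observe $\mathcal F_t:=\mathcal F^W_{(t+\Delta)^+}$, where
$\Delta\in(-T,T]$. Thus $\Delta=0$ is standard information, $\Delta<0$ is a delay, and
$\Delta>0$ describes an insider.

Let $S$ be the optional projection of $B^H$ on this filtration. It satisfies
\eqref{int}. Replacing $B^H$ by $S$ does not change the expected profit of any
$\phi\in\cL^p$, and all other strategies have expected profit $-\infty$ in both models.
The increment $dW_s$ becomes known at the time $\tau_s:=(s-\Delta)^+$. Writing
$t_\Delta:=(t+\Delta)^+\wedge T$, we get from the stochastic Fubini theorem that
\[
S_t=\int_0^{t_\Delta}Z_H(t,s)\,dW_s,\qquad
M^S_t=\int_0^{t_\Delta}\Big(\int_{\tau_s}^TZ_H(u,s)\,du\Big)dW_s .
\]
By \eqref{PQ},
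\[
R_t=\int_0^{t_\Delta}\mathcal Z(t,s)\,dW_s,\qquad
\mathcal Z(t,s):=Z_H(t,s)-\frac1{T-\tau_s}\int_{\tau_s}^TZ_H(u,s)\,du .
\]
So $R_t$ is centered Gaussian with variance
$\varrho_t^2:=\int_0^{t_\Delta}\mathcal Z(t,s)^2\,ds$. With $\xi$ standard normal,
\eqref{bounds} becomes
\[
\frac\alpha\beta\int_0^T\E\,\Psi(\beta\varrho_t\xi)\,dt
\ \le\ \Pi(\tilde\phi)\ \le\ \Pi^*\ \le\ \int_0^T\E\,\Psi(\varrho_t\xi)\,dt .
\]
In particular, for $\Phi_0=0$ the value lies between $c_p^{-q}\mathcal J$ and
$\mathcal J$, where
\[
\mathcal J:=\frac{\Lambda^{1-q}\,\E|\xi|^q}{q}\int_0^T\varrho_t^q\,dt .
\]
For $\Delta=0$, homogeneity of the kernel shows that $\mathcal J$ is an explicit
multiple of $T^{qH+1}$. This determines the constant in the growth law up to the factor
$c_p^q$, uniformly in $H$, and the strategy \eqref{strat} earns at least
$c_p^{-q}\mathcal J$ at every finite horizon.

\end{document}
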